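\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}

\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}

\title{The Exact Efficiency Bound for Doubly Robust Calibration of Prediction Sets with Interval-Censored and Coarsened Outcomes}
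\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a lower prediction bound can be calibrated when the event time is only known to lie between two visits, and the visit process is unknown and depends on covariates. In this setting root-$n$ calibration and asymptotic conditional coverage are each attainable, but not together. If the root mean squared error of conditional coverage is held to $r\to0$, the local minimax mean squared error of the coverage given the calibration data is asymptotic to an explicit constant divided by $nr$. When visits can be arbitrarily close, the divisor becomes $nr\log(1/r)$. The lower bound applies to all procedures, even if the visit process is known. It is attained, constant included, by a doubly robust procedure that randomizes the quantile level with an Epanechnikov law of covariate-dependent width. Calibrating a single quantile level has relative efficiency zero. For an arbitrary mechanism of coarsening at random, with no complete cases required, we prove a finite-sample coverage guarantee with a product bias term, and we identify the exact efficiency bound at fixed tolerance $r$.
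\end{abstract}

\section{Introduction}

\subsection{Background}
Events such as seroconversion or tumor progression are detected at clinic visits. The data then place the event between the last negative visit and the first positive one, and no event time is ever seen exactly. This is \emph{interval censoring} \citep{GW,SY}.

For right-censored outcomes, \citet{FTK} calibrate the level of a fitted conditional quantile by augmented inverse-probability-of-censoring weighting (AIPCW). Their coverage error is a root-$n$ term plus a product of nuisance errors, and for the unaugmented method they also prove approximate coverage conditional on the covariates. They close by asking for valid and efficient bounds under interval censoring and other forms of coarsening. Their construction does not carry over. There are no complete cases to reweight, and the coverage of a fixed quantile has no influence function, so even the meaning of efficiency is unclear.

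We answer their question by using a freedom that prediction has and estimation lacks: the analyst chooses the bound, and with it the functional to be estimated. Spreading the quantile level over a small window makes the coverage easier to estimate, at a price in conditional coverage. We find the exact terms of this exchange.

\subsection{Problem setup}
Let $X\in\mathbb R^d$ be a covariate vector and $T>0$ an event time with a continuous conditional law. We observe a variable $O$, which includes $X$ and is drawn from a coarsening kernel $G(\cdot\mid X,T)$. Under interval censoring, $O$ consists of $X$ and the two visits that bracket $T$. The other visits need not be recorded. We write $P$ for the law of $(T,O)$, and $\mathcal D=(O_i)_{i=1}^n$ for an i.i.d.\ calibration sample. The level $\alpha\in(0,1)$ is fixed.

An independent training sample, on which we condition throughout, supplies a working kernel $\hat G$ and a working distribution function $\hat F(t\mid x)$. The latter is continuous and strictly increasing from $0$ to $1$, with quantile function $\hat q(v\mid x)$. We work with the score $U=\hat F(T\mid X)$ and put $F_x(v)=P(U\le v\mid X=x)$.

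\begin{definition}
A \emph{rule} is a Markov kernel $\mu=(\mu_x)$ from $\mathbb R^d$ to $[0,1]$. For a new unit with covariates $x$, it draws $v\sim\mu_x$ and issues the lower predictive bound (LPB) $\hat q(v\mid x)$. Its miscoverage is
\[
M_P(\mu)=\iint F_x(v)\,\mu_x(dv)\,P_X(dx).
\]
A \emph{procedure} is a rule $\hat\mu$ computed from $\mathcal D$ and possibly from external randomness.
\end{definition}

Every LPB with values in $[0,\infty]$, randomized or not, can be written in this way. The usual choice is a \emph{threshold procedure}, that is, a point mass $\hat\mu_x=\delta_{\hat\beta}$ at a level that does not depend on $x$.

\begin{definition}
The \emph{calibration error} and the \emph{conditional error} of a procedure are defined by
\[
\Cal_P^2(\hat\mu)=\E\{M_P(\hat\mu)-\alpha\}^2,\qquad
\Con_P^2(\hat\mu)=\E\iint\{F_x(v)-\alpha\}^2\,\hat\mu_x(dv)\,P_X(dx).
\]
\end{definition}

The first error governs probably approximately correct (PAC) guarantees, which concern the coverage given $\mathcal D$. The second concerns the coverage given $\mathcal D$, the covariates and the bound actually issued. Any randomization is therefore charged to $\Con$ in full.

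\subsection{Related work}
Conformal LPBs for survival times were developed by \citet{CLR} and \citet{Gui} for observed censoring times. Standard right-censoring is treated by \citet{FTK}, \citet{SS} and \citet{SQ}, and by \citet{Wang} for covariate histories. Calibration by influence functions goes back to \citet{YKT}, and \citet{PKT} extend it to multiply robust risk control with coarsened data. That approach needs the risk of a fixed rule to be pathwise differentiable. For interval-valued data, \citet{LPT} construct sets that are valid under partial identification, and \citet{MKM} give a conservative finite-sample method and an asymptotic randomized one. Minimax results are available for calibration under known covariate shift \citep{Isaev} and for conditional coverage with complete data \citep{Ohn}. We know of no earlier efficiency bound for calibration under interval censoring.

Several of our tools are classical. The description of influence functions through the score operator is due to \citet{vdV}, and their double robustness under coarsening at random is developed by \citet{RR} and \citet{vdLR98,vdLR}. Smooth functionals of an interval-censored law are studied by \citet{GG}, and kernel-smoothed estimators by \citet{GJW}. In that literature smoothing creates a bias, whereas here the smoothed functional is exactly the miscoverage of the rule in use. Stochastic interventions rest on a similar idea \citep{DvdL}. The local information $c(x)$ below, and the logarithmic gain from close visits, also appear in the pointwise estimation theory of \citet{GW} and \citet{Gro}. The constant $3/(5\sqrt5)$ comes from the variational problem of \citet{HL} and \citet{Epa}.

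Our calibration step combines the feedback of adaptive conformal inference \citep{GC}, the budget re-solving of \citet{JK}, and the online one-step estimator of \citet{LvdL}. Our lower bounds adapt the van Trees inequality \citep{GL}.

\subsection{Our contributions}
The main result is Theorem~\ref{thm:main}. Under interval censoring, among all procedures with conditional error at most $r=r_n\to0$, the smallest worst-case value of $\Cal^2$ over a neighborhood of the working model is
\[
\{1+o(1)\}\,\frac{3}{5\sqrt5}\,\frac{\{\E\, c(X)^{-2/3}\}^{3/2}}{n\,r\,\ell(r)}.
\]
Here $c(x)$ measures the information that the visits carry near the conditional $\alpha$-quantile. The factor $\ell(r)$ is $1$ for separated visits and $\log(1/r)$ for Poisson-like visits. The result holds for tolerances down to the cube-root scale, up to a logarithmic factor. Threshold procedures are confined to cube-root accuracy (Corollary~\ref{cor:threshold}). By contrast, our procedure approaches the root-$n$ rate as closely as desired while keeping asymptotic conditional coverage.

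Two further results hold for every mechanism of coarsening at random. Theorem~\ref{thm:valid} is a finite-sample doubly robust PAC guarantee that needs no complete cases and no empirical process bound. Theorem~\ref{thm:general} gives the efficiency bound at a fixed tolerance. It also shows that root-$n$ calibration and asymptotic conditional coverage can coexist only if the coverage of the oracle quantile has an influence function.

\section{Doubly Robust Calibration Method}

\subsection{Estimating the miscoverage of a rule}
Let $Q$ be the working law: $X\sim Q_X$, the score $U$ is uniform and independent of $X$, and $O$ is drawn from $\hat G$. The reference law $Q_X$ is arbitrary. One may take $Q_X=P_X$, and we allow other choices only to state the minimax results. Unmarked norms are $L^2(Q)$ norms.

\begin{assumption}[Coarsening at random and domination]\label{as:car}
There are bounded functions $a$ and $b$ such that the law of $(X,U)$ under $P$ has density $1+a(x,u)$ with respect to its law under $Q$, and
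\[
G(do\mid x,t)=\{1+b(o)\}\,\hat G(do\mid x,t).
\]
\end{assumption}

That $b$ does not depend on $t$ is coarsening at random in the sense of \citet{JKe}. The coarsening model is correct when $b=0$. With $Q_X=P_X$, the outcome model is correct when $a=0$.

Define the operator $Af=\E_Q[f(X,U)\mid O]$, whose adjoint is $A^*\psi=\E_Q[\psi(O)\mid X,U]$. For a rule $\mu$ put $\phi_\mu(x,u)=\mu_x([u,1])$, so that $M_P(\mu)=\E_P\,\phi_\mu(X,U)$. Its \emph{spread} and its \emph{variance} are
\begin{equation}\label{eq:dual}
S(\mu)=\iint(v-\alpha)^2\mu_x(dv)\,Q_X(dx),\qquad
\sigma^2(\mu)=\sup_f\big\{2\,\E_Q[f\phi_\mu]-\|Af\|^2\big\}.
\end{equation}
The supremum runs over bounded $f$ with $\E_Qf=0$, and it may be infinite. The quality of the working models enters through
\begin{gather*}
\Gamma=\|(1+Aa)(1+b)\|_\infty,\qquad \Err_{FG}=\|(Aa)\,b\|,\\
\Err_F=\big\|\sup_v|F_X(v)-v|\big\|_{L^2(P_X)}+\mathrm{TV}(P_X,Q_X).
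\end{gather*}
Under interval censoring with $Q_X=P_X$, the function $Aa$ is the relative error in the fitted probability of the observed bracket. The term $\Err_{FG}$ is at most $\|Aa\|_{L^4(Q)}\|b\|_{L^4(Q)}$, and it vanishes if either model is correct.

\begin{lemma}\label{lem:IF}
If $\sigma(\mu)<\infty$, then the series $\IF_\mu=\sum_{j\ge0}A(I-A^*A)^j\phi_\mu$ converges in $L^2(Q)$. Under Assumption~\ref{as:car},
\[
|\E_P\,\IF_\mu(O)-M_P(\mu)|\le\sigma(\mu)\,\Err_{FG},\qquad
\mathrm{Var}_P\,\IF_\mu(O)\le\Gamma\sigma^2(\mu).
\]
\end{lemma}

This is a quantitative form of standard facts, proved in Section~\ref{S:IF} of the Supplementary Material. The function $\IF_\mu$ is the uncentered efficient influence function. Both $A$ and $A^*$ act separately for each $x$, so $\IF_\mu$ is computed from $\hat F$ and $\hat G$ alone.

\subsection{Calibration and coverage guarantee}
The method takes a measurable \emph{path} of rules $(\mu_\beta)_{\beta\in[0,1]}$ that satisfies, for some constants $\sigma$, $s$ and $\Lambda$,
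\begin{equation}\label{eq:path}
M_Q(\mu_\beta)=\beta,\qquad \sigma(\mu_\beta)\le\sigma,\qquad S(\mu_\beta)\le s^2+\Lambda(\beta-\alpha)^2 .
\end{equation}
The first condition holds for every $Q_X$ if each $\mu_{\beta,x}$ has mean $\beta$. It suffices to specify the path for $|\beta-\alpha|\le w$, where $0\le w<\underline\alpha:=\min(\alpha,1-\alpha)$. We then \emph{complete} it by
\begin{equation}\label{eq:complete}
\mu_\beta=\begin{cases}
\tau\mu_{\alpha-w}+(1-\tau)\delta_0,\quad \tau=\beta/(\alpha-w),&\beta<\alpha-w,\\
\tau\mu_{\alpha+w}+(1-\tau)\delta_1,\quad \tau=(1-\beta)/(1-\alpha-w),&\beta>\alpha+w.
\end{cases}
\end{equation}
These rules have $M_Q(\mu_\beta)=\beta$. Relative to the end rule $\mu_{\alpha\mp w}$, mixing multiplies $\sigma(\cdot)$ by $\tau\le1$ and adds at most $|\beta-\alpha|$ to the spread.

The procedure passes once through the data. It treats $n\alpha$ as a budget and divides each surplus or deficit equally among the remaining units.
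\begin{enumerate}
\item Set $t_1=\alpha$. For $i=1,\dots,n$, let $\beta_i$ be the point of $[0,1]$ nearest to $t_i$, and compute
\[
Z_i=\IF_{\mu_{\beta_i}}(O_i)-\beta_i,\qquad t_{i+1}=t_i-\frac{Z_i}{n-i}\quad(i<n).
\]
\item Form the mixture $\tilde\mu=n^{-1}\sum_i\mu_{\beta_i}$ and its estimated miscoverage $\hat M=n^{-1}\sum_i(\beta_i+Z_i)$.
\item If $\hat M\ge\alpha$, output $\hat\mu=p\tilde\mu+(1-p)\delta_0$ with $p=\alpha/\hat M$. Otherwise output $\hat\mu=p\tilde\mu+(1-p)\delta_1$ with $p=(1-\alpha)/(1-\hat M)$.
\end{enumerate}

\begin{theorem}\label{thm:valid}
Suppose that Assumption~\ref{as:car} and \eqref{eq:path} hold. Put $\bar\sigma^2=n^{-1}\sum_i\E\,\sigma^2(\mu_{\beta_i})\le\sigma^2$. For every $n\ge1$,
\begin{equation}\label{eq:cal}
\Cal_P(\hat\mu)\le\bar\sigma\big\{(\Gamma/n)^{1/2}+\Err_{FG}\big\}.
\end{equation}
For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$ over $\mathcal D$,
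\begin{equation}\label{eq:pac}
|M_P(\hat\mu)-\alpha|\le\sigma\big[\{\Gamma/(n\epsilon)\}^{1/2}+\Err_{FG}\big].
\end{equation}
Moreover, let $B_n=4(\Err_F+\sigma\,\Err_{FG})^2+2(1+\Gamma\sigma^2)\log(en)/n$. Then $n^{-1}\sum_i\E(\beta_i-\alpha)^2\le B_n$, and
\begin{equation}\label{eq:con}
\Con_P(\hat\mu)\le\Gamma^{1/2}\big\{s^2+(\Lambda+2/\underline\alpha)B_n\big\}^{1/2}+\Err_F .
\end{equation}
\end{theorem}

The proof is in Section~\ref{S:valid}. For a fixed path, \eqref{eq:pac} is a two-sided root-$n$ PAC guarantee as soon as one of the two working models is correct.

\begin{remark}
Randomization at prediction time is not essential. Partition $\mathbb R^d$ into cells $\mathcal X_j$, and draw independent uniform variables $\zeta_j$ once, during calibration. For $x\in\mathcal X_j$, use the $\zeta_j$-quantile of $\hat\mu_x$ as the level. The resulting LPB is a function of $x$. Its conditional error is unchanged, and $\Cal^2$ grows by at most $\frac14\sum_jP_X(\mathcal X_j)^2$. This can be made negligible when $P_X$ has no atoms.
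\end{remark}

\section{Efficiency Bounds}
Fix a tolerance $r_n\in(0,1]$ and a radius $\eta_n\in(0,1/2]$. Let $\cP_n$ be the set of laws that satisfy Assumption~\ref{as:car} with
\[
\|a\|_\infty\le\eta_n,\qquad\|b\|_\infty\le\eta_n,\qquad\Err_F\le\eta_nr_n,\qquad\Err_{FG}\le\eta_nn^{-1/2}.
\]
When $\eta_n\to0$, these conditions say that both models are consistent, that the outcome model is more accurate than the conditional coverage requested, and that the usual product rate holds. We study
\[
\cR_n=\inf\Big\{\sup_{P\in\cP_n}\Cal_P^2(\hat\mu):\ \sup_{P\in\cP_n}\Con_P(\hat\mu)\le r_n\Big\},
\]
where the infimum is over all procedures. Our lower bounds use only laws with $b=0$, so they remain true when the coarsening mechanism is known.

\subsection{General coarsening}
For $r\ge0$, define
\[
\cK_r=\{\mu:M_Q(\mu)=\alpha,\ S(\mu)\le r^2\},\qquad V(r)=\inf_{\mu\in\cK_r}\sigma^2(\mu),\qquad r_*=\inf\{r:V(r)<\infty\}.
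\]

\begin{theorem}\label{thm:general}
Let $Q$ be fixed, with an arbitrary coarsening kernel. Suppose that $r_n\to r$, $\eta_n\to0$ and $n^{1/2}\eta_nr_n\to\infty$. Then $\liminf_nn\cR_n\ge V(r)$. If $r>r_*$, then $n\cR_n\to V(r)$.
\end{theorem}

The proof is in Section~\ref{S:general}. Since $V(r)=\infty$ for $r<r_*$, the theorem determines the limit at every $r\ne r_*$. At $r=0$ the lower bound is $V(0)=\sigma^2(\delta_\alpha)$, the semiparametric variance bound for the coverage of the oracle quantile. Under right-censoring with positivity, this is the variance of the AIPCW function used by \citet{FTK}. That variance therefore cannot be improved by any asymptotically conditionally valid procedure, whatever score it uses.

\subsection{Interval censoring}
Suppose now that each unit has a random finite schedule of visits, independent of $T$ given $X$. On the score scale we write the schedule as $0=C_0<C_1<\dots<C_K<C_{K+1}=1$. We observe $X$ and the interval $(C_{j-1},C_j]$ that contains $U$. Under the working model and given $X=x$, define
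\[
\rho_x=\E\sum_{j=1}^K\delta_{C_j},\qquad
\hat g_x=\E\sum_{j=1}^{K+1}\delta_{(C_{j-1},C_j)},\qquad
\gamma_x(dv,dz)=\hat g_x(dv,dz)+\hat g_x(dz,dv).
\]
These are the intensities of visits, of brackets, and of neighboring pairs taken in either order. Given $U=u$, the bracket has working law $\mathbf 1\{y<u\le z\}\hat g_x(dy,dz)$. The kernel condition in Assumption~\ref{as:car} thus holds with $1+b=dg_x/d\hat g_x$, provided that the true bracket intensity $g_x$ has a uniformly bounded density with respect to $\hat g_x$.

In this subsection $Q$ may change with $n$, as it does when the working models are estimated.

\begin{assumption}[Working visit process]\label{as:visit}
There are $\kappa\ge1$ and an open interval $W$ with $\alpha\in W\subset(0,1)$ such that the following hold for all $x$ and $n$.
\begin{enumerate}
\item[(a)] For all $j\ge1$, $\E_Q[K-j+1\mid X=x,\,K\ge j,\,C_1,\dots,C_j]\le\kappa$.
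\item[(b)] On $W$ we have $\rho_x(dv)\le\kappa\,dv$, and on $W\times(0,1)$ we have $\gamma_x(dv,dz)\le\kappa\,dv\,\rho_x(dz)$.
\item[(c)] For $v\in W$ and $h>0$, define the density $c_x(v,h)$ by
\[
c_x(v,h)\,dv=\int_{z\in[0,1]}\frac{\gamma_x(dv,dz)}{\max(|v-z|,h)}.
\]
For $\ell(h)\equiv1$ or for $\ell(h)=\log(1/h)$, and for some $c(x)\in[1/\kappa,\kappa]$, the ratio $c_x(v,h)/\{c(x)\ell(h)\}$ tends to $1$ as $(v,h)\to(\alpha,0)$, uniformly in $x$ and $n$.
\end{enumerate}
\end{assumption}

Part (a) bounds the expected number of remaining visits. Part (b) gives visits, and the neighbors of a given visit, bounded densities near the target. Part (c) is a continuity condition. Writing $\rho_x(v)$ for the density of $\rho_x$, it takes the following forms in standard designs with continuous positive densities.
\begin{itemize}
\item For current status data ($K=1$), $\ell\equiv1$ and $c(x)=\rho_x(\alpha)/\{\alpha(1-\alpha)\}$.
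\item For visits separated by a minimum gap, $\ell\equiv1$. The value $c(x)$ is $\rho_x(\alpha)$ times the expected sum of the reciprocals of the two gaps adjacent to a visit at $\alpha$.
\item For Poisson visits during a finite study, $\ell(h)=\log(1/h)$ and $c(x)=2\rho_x(\alpha)^2$.
\end{itemize}

Put $m=\E_Q\,c(X)^{-2/3}$, and let
\[
k_{\beta,h}(v)=\frac{3}{4h^3}\{h^2-(v-\beta)^2\}_+
\]
be the Epanechnikov density, which has mean $\beta$, variance $h^2/5$ and $\int k_{\beta,h}^2=3/(5h)$. The \emph{Epanechnikov path with spread $s^2$} is given by
\begin{equation}\label{eq:epa}
\mu_{\beta,x}(dv)=k_{\beta,h(x)}(v)\,dv,\qquad h(x)=s\,(5/m)^{1/2}c(x)^{-1/3},\qquad|\beta-\alpha|\le w,
\end{equation}
and is completed by \eqref{eq:complete}. Here $w>0$ is any sufficiently small constant. The law of $X$ enters only through the overall scale of $h$, which is the user's tuning parameter.

\begin{theorem}\label{thm:main}
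Suppose that Assumption~\ref{as:visit} holds, that $r_n\to0$ and $\eta_n\to0$, and that
\begin{equation}\label{eq:range}
\eta_n^2\,nr_n^3\,\ell(r_n)\to\infty,\qquad nr_n^3\,\ell(r_n)/\log n\to\infty .
\end{equation}
Then
\[
\cR_n=\{1+o(1)\}\,\frac{3}{5\sqrt5}\,\frac{m^{3/2}}{n\,r_n\,\ell(r_n)} .
\]
The procedure of Theorem~\ref{thm:valid}, run on the Epanechnikov path with $s=r_n$, satisfies $\Con_P\le\{1+o(1)\}r_n$ and $\Cal_P^2\le\{1+o(1)\}\cR_n$, uniformly over $P\in\cP_n$.
\end{theorem}

The proof is in Section~\ref{S:main}. The first condition in \eqref{eq:range} says that calibration has something to correct: the uncalibrated quantile has error at most $\eta_nr_n$, and this should be large relative to the bound. The second condition is used only for attainment. Since the lower bound holds for a known visit process, estimating that process costs nothing to first order.

\begin{remark}
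The constant can be read from the true law. Suppose that $Q_X=P_X$, and that a fixed law $P\in\cP_n$ satisfies Assumption~\ref{as:visit} on its own score scale, with the same $\ell$ and with function $c^\star$. The change of scale $F_x$ moves points by at most $\eta_n$ and changes lengths by factors $1+O(\eta_n)$. Also $dg_x/d\hat g_x=1+O(\eta_n)$. Part (c) then gives $c/c^\star\to1$ uniformly.
\end{remark}

The same argument shows what is lost by calibrating a single level.

\begin{corollary}\label{cor:threshold}
Suppose that Assumption~\ref{as:visit} holds.
\begin{enumerate}
\item[(i)] For fixed $Q$, we have $V(r)<\infty$ for every $r>0$, and $V(0)=\infty$.
\item[(ii)] Let $r_n\to0$ and let the first condition in \eqref{eq:range} hold, with $\eta_n$ not necessarily vanishing. Define $h_n\to0$ by $\eta_n^2nh_n^3\ell(h_n)=1$. There is $c_0>0$ such that, for large $n$, every threshold procedure satisfies
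\[
\sup_{P\in\cP_n}\Cal_P^2\ge\frac{c_0}{n\,h_n\,\ell(h_n)},\qquad\text{and}\qquad \frac{h_n\ell(h_n)}{r_n\ell(r_n)}\to0 .
\]
\end{enumerate}
\end{corollary}

By (i) and Theorem~\ref{thm:general}, root-$n$ calibration is possible at every fixed tolerance and impossible at a vanishing one. By (ii), threshold procedures have relative efficiency zero. For constant $\eta_n$, their calibration error is at least of order $n^{-1/3}$ when $\ell\equiv1$, and $(n\log n)^{-1/3}$ otherwise.

\section{Discussion}
Double robustness extends from right-censoring to arbitrary coarsening at random, once the rules being calibrated have finite variance. Efficiency extends in a different form. The single variance bound is replaced by the curve $V(r)$, and the right-censoring theory corresponds to a finite value at $r=0$. Under interval censoring that value is infinite, and Theorem~\ref{thm:main} gives the exact cost of letting the tolerance vanish.

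The results have some limits. The likelihood ratios $1+a$ and $1+b$ must be bounded, and our efficiency statements assume that they converge uniformly to one. We have not determined the constant when $nr_n^3\ell(r_n)=O(\log n)$. Rigidly periodic or strongly clustered visits violate Assumption~\ref{as:visit}(b), and for them we have only Theorems~\ref{thm:valid} and~\ref{thm:general}. Finally, computing $\IF_\mu$ generally requires solving a linear equation at each covariate value, and we have not studied numerical performance.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}\Large\bf Supplementary Material\end{center}

\noindent We use two elementary comparisons throughout. In the definition of $M_P$, replace $F_x(v)$ by $v$ and then $P_X$ by $Q_X$. This gives, for every rule,
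\begin{equation}\label{eq:MM}
|M_P(\mu)-M_Q(\mu)|\le\Err_F .
\end{equation}
Next, $1-\|a\|_\infty\le dP_X/dQ_X\le\Gamma$. Minkowski's inequality therefore gives, for every procedure,
\begin{equation}\label{eq:CS}
\{(1-\|a\|_\infty)_+\,\E S(\hat\mu)\}^{1/2}-\Err_F\le\Con_P(\hat\mu)\le\{\Gamma\,\E S(\hat\mu)\}^{1/2}+\Err_F .
\end{equation}

\section{Proof of Lemma \ref{lem:IF}}\label{S:IF}
\begin{proof}
Let $\mathcal H$ be the closure of the range of $A$. It contains the constants, and $\mathcal H^\perp=\ker A^*$. Optimizing over the scale of $f$ in \eqref{eq:dual} shows that $|\E_Q[f\phi_\mu]|\le\sigma(\mu)\|Af\|$ for bounded centered $f$. The corresponding functions $Af$ are dense in the centered part of $\mathcal H$. By the Riesz theorem there is a centered $\psi_0\in\mathcal H$ with $\|\psi_0\|\le\sigma(\mu)$ and $\E_Q[f\phi_\mu]=\E_Q[\psi_0Af]$ for all such $f$. Hence $\psi=\psi_0+M_Q(\mu)$ belongs to $\mathcal H$ and satisfies $A^*\psi=\phi_\mu$.

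The first $J$ terms of the series sum to $\{I-(I-AA^*)^J\}\psi$. We have $0\le AA^*\le I$ and $\psi\perp\ker(AA^*)$, so this converges to $\psi$ by the spectral theorem. Thus $\IF_\mu=\psi$.

Since $G$ and $\hat G$ are both probability kernels, $A^*b=0$. It follows that $\E_Q[\psi b]=0$ and $\E_Q[(Aa)b]=0$. The law of $O$ under $P$ has density $(1+Aa)(1+b)$ with respect to its law under $Q$. Therefore
\[
\E_P\psi=\E_Q[(A^*\psi)(1+a)]+\E_Q[\psi b]+\E_Q[\psi\,(Aa)b]=M_P(\mu)+\E_Q[\psi_0\,(Aa)b].
\]
The Cauchy--Schwarz inequality gives the bias bound. Finally, $\mathrm{Var}_P\psi\le\E_P\psi_0^2\le\Gamma\sigma^2(\mu)$.
\end{proof}

\section{Proof of Theorem \ref{thm:valid}}\label{S:valid}
\begin{proof}
The level $\beta_i$ depends only on $O_1,\dots,O_{i-1}$. By Lemma~\ref{lem:IF},
\begin{equation}\label{eq:dec}
\beta_i+Z_i=M_P(\mu_{\beta_i})+e_i+d_i .
\end{equation}
Here $|e_i|\le\sigma(\mu_{\beta_i})\Err_{FG}$, and the $d_i$ are martingale differences with conditional variances at most $\Gamma\sigma^2(\mu_{\beta_i})$.

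We first prove the calibration bounds. In both cases of Step 3 we have $p\in(0,1]$ and
\[
M_P(\hat\mu)-\alpha=p\{M_P(\tilde\mu)-\hat M\}=-\frac pn\sum_{i=1}^n(e_i+d_i).
\]
The average of the $d_i$ has second moment at most $\Gamma\bar\sigma^2/n$. The average of the $e_i$ has second moment at most $\bar\sigma^2\Err_{FG}^2$, and absolute value at most $\sigma\Err_{FG}$. Minkowski's inequality gives \eqref{eq:cal}, and Chebyshev's inequality gives \eqref{eq:pac}.

We now control the levels. Put $\Delta=\Err_F+\sigma\Err_{FG}$. By \eqref{eq:path}, \eqref{eq:MM} and \eqref{eq:dec}, we have $|Z_i-d_i|\le\Delta$. Since $t_{i+1}-\alpha=-\sum_{j\le i}Z_j/(n-j)$,
\[
\E(t_{i+1}-\alpha)^2\le2\Delta^2\Big(\sum_{k=n-i}^{n-1}\frac1k\Big)^2+2\Gamma\sigma^2\sum_{k=n-i}^{n-1}\frac1{k^2}.
\]
Sum over $i=1,\dots,n-1$. The squared sums add up to $\sum_{k,k'<n}1/\max(k,k')\le2n$, and the last sums add up to $\sum_{k<n}1/k\le\log(en)$. Hence
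\begin{equation}\label{eq:B}
\frac1n\sum_{i=1}^n\E(\beta_i-\alpha)^2\le\frac1n\sum_{i=1}^n\E(t_i-\alpha)^2\le B_n .
\end{equation}

It remains to bound the cost of Step 3. The recursion gives $\sum_{i\le n}t_i=n\alpha-\sum_{i<n}Z_i$, and so
\[
\hat M-\alpha=\frac1n\sum_{i=1}^n(\beta_i-t_i)+\frac{Z_n}n .
\]
If $\beta_i\ne t_i$, then $|t_i-\alpha|\ge\underline\alpha$. Thus $|\beta_i-t_i|\le(t_i-\alpha)^2/\underline\alpha$ in all cases. Also $\E|Z_n|/n\le(\Delta+\Gamma^{1/2}\sigma)/n\le B_n$. Consequently $\E|\hat M-\alpha|\le2B_n/\underline\alpha$.

If $\hat M\ge\alpha$, then $(1-p)S(\delta_0)=\alpha^2(\hat M-\alpha)/\hat M\le|\hat M-\alpha|$. The other case is symmetric. So $S(\hat\mu)\le S(\tilde\mu)+|\hat M-\alpha|$. By \eqref{eq:path} and \eqref{eq:B}, we obtain $\E S(\hat\mu)\le s^2+(\Lambda+2/\underline\alpha)B_n$. Now \eqref{eq:con} follows from \eqref{eq:CS}.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{S:general}
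All our lower bounds come from the following inequality. It differs from the usual van Trees bound in that the functional is chosen from the data.

\begin{lemma}\label{lem:vT}
Let $f$ be bounded with $\E_Qf=0$, and let $\theta_0>0$ satisfy $\theta_0\|f\|_\infty\le\eta<1$. Let $P_\theta$ be the law with $a=\theta f$ and $b=0$. For every procedure $\hat\mu$ there is a nonrandom rule $\bar\mu$ such that, with suprema taken over $\{P_\theta:|\theta|\le\theta_0\}$,
\begin{gather}
(\E_Q[f\phi_{\bar\mu}])^2\le\Big(\frac{n\|Af\|^2}{1-\eta}+\frac{\pi^2}{\theta_0^2}\Big)\sup\Cal^2,\label{eq:vT}\\
S(\bar\mu)\le\frac{\sup(\Con+\Err_F)^2}{1-\eta},\qquad|M_Q(\bar\mu)-\alpha|\le\sup(\Cal+\Err_F).\label{eq:vT2}
\end{gather}
\end{lemma}

\begin{proof}
Give $\theta$ the prior density $\varpi(\theta)=\theta_0^{-1}\cos^2\{\pi\theta/(2\theta_0)\}$ on $[-\theta_0,\theta_0]$, whose Fisher information is $\pi^2/\theta_0^2$. Let $\bar\mu$ be the mean of $\hat\mu$ under the joint law of $\theta$, the data and any external randomness. Both $S$ and $M_Q$ are affine in the rule, so \eqref{eq:vT2} follows from \eqref{eq:MM} and \eqref{eq:CS}.

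The joint density is $L=\varpi(\theta)\prod_i\{1+\theta Af(O_i)\}$. For fixed data and external randomness, $M_{P_\theta}(\hat\mu)$ is affine in $\theta$, with slope $\int f\phi_{\hat\mu}\,dQ$. The density $L$ vanishes at $\pm\theta_0$, so integration by parts in $\theta$ gives
\[
\E\big[\{M_{P_\theta}(\hat\mu)-\alpha\}\,\partial_\theta\log L\big]=-\E_Q[f\phi_{\bar\mu}].
\]
Given $\theta$, the scores of the observations are independent and centered. Each has variance $\E_Q[(Af)^2/(1+\theta Af)]\le\|Af\|^2/(1-\eta)$. Hence $\E(\partial_\theta\log L)^2$ is at most the factor in parentheses in \eqref{eq:vT}. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We start with the lower bound. Up to null sets, the functions $\phi_\mu$ are exactly the measurable $[0,1]$-valued functions that are nonincreasing in $u$. They form a closed, bounded, convex subset of $L^2(Q)$, which is therefore weakly compact. The maps
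\[
M_Q(\mu)=\E_Q\phi_\mu,\qquad S(\mu)=\alpha^2+2\E_Q[(U-\alpha)\phi_\mu]
\]
are affine and weakly continuous. So $\cK_r$ is convex and weakly compact, and it contains $\delta_\alpha$.

Let $\Psi(\mu,f)=2\E_Q[f\phi_\mu]-\|Af\|^2$. It is affine and weakly continuous in $\phi_\mu$, and concave and norm-continuous in $f$. The minimax theorem of \citet{Sion} applies to a real function that is convex and lower semicontinuous in an argument ranging over a compact convex set, and concave and upper semicontinuous in an argument ranging over a convex set. It gives
\[
V(r)=\min_{\mu\in\cK_r}\sup_f\Psi(\mu,f)=\sup_f\min_{\mu\in\cK_r}\Psi(\mu,f).
\]

Suppose that $\liminf n\cR_n<V_0<V(r)$. Choose a bounded centered $f$ with $\Psi(\mu,f)>V_0$ for all $\mu\in\cK_r$, and put $\theta_0=\eta_nr_n/(4\|f\|_\infty)$. Whenever $\|a\|_\infty=t\le1/4$, we have $\Err_F\le2t/(1-t)+t/2\le4t$. Hence $P_\theta\in\cP_n$ for $|\theta|\le\theta_0$.

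Along a subsequence there are procedures with $\sup\Con\le r_n$ and $n\sup\Cal^2\le V_0$. Let $\bar\mu_n$ be the rules given by Lemma~\ref{lem:vT}, and pass to a further subsequence with weak limit $\mu$. By \eqref{eq:vT2}, $\mu\in\cK_r$. Since $n\theta_0^2\to\infty$, inequality \eqref{eq:vT} yields $(\E_Q[f\phi_\mu])^2\le V_0\|Af\|^2$. Then $\Psi(\mu,f)\le2V_0^{1/2}\|Af\|-\|Af\|^2\le V_0$, a contradiction.

For the upper bound, take $r_*<r'<r$ and $\mu\in\cK_{r'}$ with $\sigma^2(\mu)=V(r')$. Set $\mu_\alpha=\mu$ and complete the path by \eqref{eq:complete} with $w=0$. Choose $\xi>0$ with $r'^2+\xi<r^2$. Then
\[
S(\mu_\beta)\le r'^2+|\beta-\alpha|\le r'^2+\xi+(\beta-\alpha)^2/\xi,
\]
so \eqref{eq:path} holds with $\sigma^2=V(r')$. Uniformly over $\cP_n$ we have $\Gamma\to1$ and $B_n\to0$. Theorem~\ref{thm:valid} gives $\sup\Con\le r_n$ for large $n$, and $n\sup\Cal^2\le V(r')+o(1)$.

Finally, $\sigma^2(\cdot)$ is convex and the constraints are affine, so $V$ is a convex function of $r^2$. It is finite on $(r_*,\infty)$ and hence continuous there. Letting $r'\uparrow r$ finishes the proof.
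\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{S:main}
In this section and the next, $C$ without a subscript denotes a constant that depends only on $\kappa$, $W$ and $\alpha$. For a Lipschitz function $D$ on $[0,1]$ with $D(0)=D(1)=0$, define the energy
\[
\cE_x(D)=\int\frac{\{D(z)-D(y)\}^2}{z-y}\,\hat g_x(dy,dz).
\]
Suppose that $f$ is bounded with $\int_0^1f(x,u)\,du=0$, and let $D_x(v)=\int_0^vf(x,u)\,du$. Under $Q$, the bracket has conditional law $(z-y)\hat g_x(dy,dz)$, and $Af=\{D_x(z)-D_x(y)\}/(z-y)$. Thus
\begin{equation}\label{eq:energy}
\|Af\|^2=\E_Q\,\cE_X(D_X),\qquad\E_Q[f\phi_\mu]=\E_Q\int D_X\,d\mu_X .
\end{equation}

The key step is to show that, for a narrow kernel, this nonlocal energy acts like $c(x)\ell(h)$ times the squared $L^2$ norm.

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{as:visit}, for every $\xi>0$ there is $w_\xi>0$ with the following property. For all $x$ and $n$, all $|\beta-\alpha|\le w_\xi$, all $0<h\le w_\xi$ and all $D$ as above, the density $k=k_{\beta,h}$ is supported in $W$ and satisfies
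\begin{align}
\Big(\int kD\Big)^2&\le(1+\xi)\,\frac{3}{5h\,c(x)\ell(h)}\,\cE_x(D),\label{eq:en1}\\
\cE_x(k)&\le(1+\xi)\,\frac{3\,c(x)\ell(h)}{5h}.\label{eq:en2}
\end{align}
\end{lemma}

\begin{proof}
We first prove the inequality
\begin{equation}\label{eq:poinc}
\int D^2\,d\rho_x\le\kappa\,\cE_x(D).
\end{equation}
Put $q_i=\{D(C_i)-D(C_{i-1})\}^2/(C_i-C_{i-1})$. Since $D(0)=0$, the Cauchy--Schwarz inequality gives $D(C_j)^2\le C_j\sum_{i\le j}q_i\le\sum_{i\le j}q_i$. Hence
\[
\sum_{j\le K}D(C_j)^2\le\sum_{i\le K}(K-i+1)q_i .
\]
The variable $q_i$ is determined by $C_1,\dots,C_i$. Taking expectations and using Assumption~\ref{as:visit}(a) proves \eqref{eq:poinc}.

For $H>0$ write $\omega(v,z)=1/\max(|v-z|,H)$. If $\psi\ge0$ is supported in $W$, then $\{\psi(z)-\psi(y)\}^2\le\psi(z)^2+\psi(y)^2$, and so
\begin{equation}\label{eq:pos}
\int\{\psi(z)-\psi(y)\}^2\,\omega\,d\hat g_x\le\int\psi(v)^2c_x(v,H)\,dv .
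\end{equation}
We use $H=Nh$ or $H=h/N$ for a large constant $N$. For fixed $N$, Assumption~\ref{as:visit}(c) gives $c_x(v,H)=\{1+o(1)\}c(x)\ell(h)$ on the support $J$ of $k$. This holds uniformly in $x$ and $n$ as $(\beta,h)\to(\alpha,0)$. We may assume that $H\le1$, that $\ell(h)\ge1$, and that $J$ lies in a fixed compact subinterval of $W$.

\emph{Proof of \eqref{eq:en1}.} Take $H=Nh$, and let $\psi=k/c_x(\cdot,H)$ on $J$ and $\psi=0$ elsewhere. By the definition of $c_x$, we have $\int kD=\int\psi(v)D(v)\,\omega\,d\gamma_x$. Writing $D(v)=\{D(v)-D(z)\}+D(z)$ gives
\[
\int kD=\int\{\psi(z)-\psi(y)\}\{D(z)-D(y)\}\,\omega\,d\hat g_x+\int\psi(v)D(z)\,\omega\,d\gamma_x=:I_1+I_2 .
\]
By Cauchy--Schwarz, \eqref{eq:pos} and $\omega(y,z)\le1/(z-y)$,
\[
|I_1|\le\cE_x(D)^{1/2}\Big\{\int\frac{k(v)^2}{c_x(v,H)}\,dv\Big\}^{1/2}
=\{1+o(1)\}\Big\{\frac{3\,\cE_x(D)}{5h\,c(x)\ell(h)}\Big\}^{1/2}.
\]
In $I_2$ the points $z\in\{0,1\}$ contribute nothing, because $D$ vanishes there. The measure $\rho_x$ has total mass at most $\kappa$ by (a), and density at most $\kappa$ on $W$ by (b). Hence $\int\omega(v,z)^2\rho_x(dz)\le C/H$ for $v\in J$. By the bound on $\gamma_x$ in (b), Cauchy--Schwarz and \eqref{eq:poinc},
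\[
|I_2|\le\kappa\int\psi(v)\int|D(z)|\,\omega(v,z)\,\rho_x(dz)\,dv\le\frac{C\,\cE_x(D)^{1/2}}{(Nh)^{1/2}\,c(x)\ell(h)} .
\]
Since $c(x)\ell(h)\ge1/\kappa$, this is at most $CN^{-1/2}$ times the bound on $|I_1|$. Choosing first $N$ large and then $w_\xi$ small proves \eqref{eq:en1}.

\emph{Proof of \eqref{eq:en2}.} Take $H=h/N$. By \eqref{eq:pos}, the brackets of length at least $H$ contribute at most
\[
\int k(v)^2c_x(v,H)\,dv=\{1+o(1)\}\frac{3\,c(x)\ell(h)}{5h}.
\]
A shorter bracket contributes only if one of its endpoints lies in $J$. It satisfies $z-y\le H^2\omega(y,z)$, and $k$ has Lipschitz constant $3/(2h^2)$. These brackets therefore contribute at most
\[
\frac{9H^2}{4h^4}\int_Jc_x(v,H)\,dv\le\frac{C}{N^2}\,\frac{c(x)\ell(h)}h .
\]
Again choose first $N$ and then $w_\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $r=r_n$ and $\eta=\eta_n$, and put
\[
\Sigma(s)=\frac{3}{5\sqrt5}\,\frac{m^{3/2}}{s\,\ell(s)}.
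\]
The width in \eqref{eq:epa} satisfies $s/C\le h(x)\le Cs$, so $\ell(h(x))/\ell(s)\to1$ uniformly as $s\to0$. Direct computation gives
\begin{equation}\label{eq:moments}
\E_Q\,h^2=5s^2,\qquad\E_Q\,\frac1{ch}=\frac{m^{3/2}}{\sqrt5\,s},\qquad\E_Q\,[ch^5]=\frac{5^{5/2}s^5}{m^{3/2}} .
\end{equation}

\emph{Lower bound.} Take $s=r$, and set
\[
D_x(v)=\{h(x)^2-(v-\alpha)^2\}_+=\tfrac43h(x)^3k_{\alpha,h(x)}(v),\qquad f(x,u)=D_x'(u).
\]
Then $\|f\|_\infty\le Cr$ and $\|D\|_\infty\le Cr^2$. Under $P_\theta$ the covariate law is $Q_X$, and $F_x(v)=v+\theta D_x(v)$. With $\theta_0=\eta/(Cr)$, we therefore have $P_\theta\in\cP_n$ for all $|\theta|\le\theta_0$.

Consider any procedure with $\sup\Con\le r$, and let $\bar\mu$ be the rule from Lemma~\ref{lem:vT}. By \eqref{eq:vT2}, $S(\bar\mu)\le r^2(1+\eta)^2/(1-\eta)$. The inequality $D_x(v)\ge h(x)^2-(v-\alpha)^2$ holds for every $v$. So \eqref{eq:energy} and \eqref{eq:moments} give
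\[
\E_Q[f\phi_{\bar\mu}]\ge5r^2-S(\bar\mu)\ge\{4-o(1)\}r^2 .
\]
By \eqref{eq:energy}, \eqref{eq:en2} and \eqref{eq:moments},
\[
\|Af\|^2\le\{1+o(1)\}\,\frac{16}{15}\,\ell(r)\,\E_Q[ch^5]=\{1+o(1)\}\,\frac{16}{15}\,\frac{5^{5/2}r^5\ell(r)}{m^{3/2}} .
\]
The prior term $\pi^2/\theta_0^2\le Cr^2/\eta^2$ is $o\{nr^5\ell(r)\}$, by the first condition in \eqref{eq:range}. Substituting into \eqref{eq:vT},
\[
\sup_{\cP_n}\Cal^2\ge\{1-o(1)\}\,\frac{15}{5^{5/2}}\,\frac{m^{3/2}}{n\,r\,\ell(r)}=\{1-o(1)\}\,\frac{\Sigma(r)}n .
\]
The $o(1)$ term does not depend on the procedure.

\emph{Upper bound.} Use the Epanechnikov path with $s=\lambda r$ for a constant $\lambda\in(0,1]$, and with a fixed $w\le w_1$. For $|\beta-\alpha|\le w$ we have $S(\mu_\beta)=s^2+(\beta-\alpha)^2$. For the other values of $\beta$,
\[
S(\mu_\beta)\le s^2+w^2+|\beta-\alpha|\le s^2+(1+1/w)(\beta-\alpha)^2 .
\]
So we may take $\Lambda=1+1/w$.

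To bound the variance, split a bounded centered $f$ as $f_0(x)+f_1(x,u)$ with $\int f_1\,du=0$. Then $\|Af\|^2=\|f_0\|^2+\|Af_1\|^2$. Each $\mu_{\beta,x}$ has mean $\beta$, so $\E_Q[f_0\phi_{\mu_\beta}]=0$. The supremum in \eqref{eq:dual} may thus be restricted to $f_0=0$. For $|\beta-\alpha|\le\min(w,w_\xi)$, we apply \eqref{eq:energy}, then \eqref{eq:en1} for each $x$, and then \eqref{eq:moments}. This gives
\begin{equation}\label{eq:sig}
\sigma^2(\mu_\beta)\le(1+\xi)\,\E_Q\,\frac{3}{5h(X)c(X)\ell(h(X))}=\{1+\xi+o(1)\}\,\Sigma(s).
\end{equation}
Take $\xi=1$, and recall that completing the path does not increase the variance. Then \eqref{eq:path} holds with $\sigma^2=3\Sigma(s)$ for large $n$.

Uniformly over $\cP_n$ we have $\Gamma\le(1+\eta)^2$. By the second condition in \eqref{eq:range},
\[
B_n=O\Big\{\eta^2r^2+\frac{\log n}{n\,r\,\ell(r)}\Big\}=o(r^2).
\]
So \eqref{eq:con} gives $\Con_P\le\{\lambda+o(1)\}r$. For fixed $\xi>0$, the expected fraction of indices with $|\beta_i-\alpha|>\min(w,w_\xi)$ is at most $B_n/\min(w,w_\xi)^2$, which tends to zero. Together with \eqref{eq:sig} and $\sigma^2=3\Sigma(s)$, this gives $\bar\sigma^2\le\{1+\xi+o(1)\}\Sigma(s)$. Since $\xi$ is arbitrary, \eqref{eq:cal} yields
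\[
\sup_{\cP_n}\Cal_P^2\le\{1+o(1)\}\,\frac{\Sigma(r)}{\lambda n}.
\]
For $\lambda<1$ the constraint $\sup\Con\le r$ holds for large $n$. Letting $\lambda\uparrow1$ proves $\cR_n\le\{1+o(1)\}\Sigma(r)/n$. The case $\lambda=1$ is the last assertion of the theorem.
\end{proof}

\section{Proof of Corollary \ref{cor:threshold}}
\begin{proof}
For a small constant width $h$, let $D(v)=\{h^2-(v-\alpha)^2\}_+$ and $f=D'$. By \eqref{eq:energy} and \eqref{eq:en2},
\begin{equation}\label{eq:flat}
\|Af\|^2\le Ch^5\ell(h),\qquad\E_Q[f\phi_\mu]\ge h^2-S(\mu)\quad\text{for every rule }\mu .
\end{equation}

(i) The rule with density $k_{\alpha,h}$ has $M_Q=\alpha$ and spread $h^2/5$. For all small $h$ its variance is finite, by the argument for \eqref{eq:sig}. So $V(r)<\infty$ for $r>0$. On the other hand, \eqref{eq:dual} and \eqref{eq:flat} give $\sigma^2(\delta_\alpha)\ge1/\{Ch\ell(h)\}$ for all small $h$. Hence $V(0)=\infty$.

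(ii) The function $h^3\ell(h)$ is increasing near zero, and $h_n^3\ell(h_n)=o\{r_n^3\ell(r_n)\}$. Since $\ell$ is nonincreasing, $h_n=o(r_n)$. For either choice of $\ell$, this implies $h_n\ell(h_n)=o\{r_n\ell(r_n)\}$.

Take $h=h_n$, $\eta=\eta_n$ and $\theta_0=\eta/(2h)$. For $|\theta|\le\theta_0$ we have $\|a\|_\infty\le\eta$ and $\Err_F\le\eta h/2\le h/4$, so $P_\theta\in\cP_n$. On this family $F_x$ does not depend on $x$, and therefore $\Con=\Cal$ for a threshold procedure. Let $e$ be the supremum of this common value over the family.

If $e\le h/4$, then \eqref{eq:vT2} gives $S(\bar\mu)\le h^2/2$. By \eqref{eq:vT} and \eqref{eq:flat},
\[
\frac{h^4}4\le C\Big\{nh^5\ell(h)+\frac{h^2}{\eta^2}\Big\}e^2=\frac{2Ch^2}{\eta^2}\,e^2 .
\]
Thus $e^2\ge c_0\eta^2h^2$ for a constant $c_0\in(0,1/16]$. The same bound is immediate if $e>h/4$. Finally, $\eta^2h^2=1/\{nh\ell(h)\}$ by the definition of $h_n$.
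\end{proof}

\end{document}
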